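\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Sharp limits on the discrimination of smooth, censoring-free linear scoring rules with survival data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased inference for the concordance index and the time-dependent AUC of a linear scoring rule has been developed for coefficient vectors that are smooth functionals of the uncensored distribution. We ask how well such a scoring rule can discriminate, given $d\geq2$ bounded markers with a joint density. Suppose that some linear score misorders less than a fraction $\eta$ of the comparable pairs. We show that the smallest fraction a smooth, nonvanishing coefficient can guarantee is exactly $d\eta$ if $\eta\leq1/(d+1)$, and that nothing can be guaranteed for larger $\eta$. We then suppose that the Cox model holds, that discrimination is locally quadratic in the coefficient, and that the probability of remaining uncensored is at least $\varepsilon$. Relative to the partial likelihood, the best censoring-free extension of the Cox coefficient inflates the asymptotically required sample size by a worst-case factor of exactly $(1+\varepsilon)^2/(4\varepsilon)$. For marker-independent censoring and elliptical markers the factor is $(1-\varepsilon)^2/(\varepsilon\log^2\varepsilon)$. At a given Cox law, either factor can be attained while keeping the first guarantee up to an arbitrarily small error. The assumption-lean coefficient has neither type of guarantee.
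\end{abstract}

\section{Introduction}\label{sec:intro}

A set of prognostic markers $X$ is usually judged by forming a linear score $\beta^TX$ and measuring how well it orders the event times. The common measures are the c-index \citep{harrell,uno} and the cumulative-dynamic $\AUC_t$ \citep{heagerty}. The common choice of $\beta$ is the Cox estimator, whose limit under misspecification changes with the censoring distribution \citep{struthers}. For this reason \citet{breum} define $\beta$ as a functional of the uncensored distribution, and they construct debiased estimators of the discrimination of the resulting score. Their method needs $\beta$ to have an influence function. They work with an assumption-lean coefficient \citep{vansteelandt}, suggest that the particular choice may matter less, and leave other choices open.

This raises a question that comes before inference. A low c-index can mean that the markers are weak, or that $\beta$ combines them badly. How well can a scoring rule discriminate if its coefficient has to be smooth and free of the censoring distribution? When no model holds, the natural benchmark is the best linear score. When the Cox model holds, it is the score fitted by partial likelihood.

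For the first benchmark, it is known that particular fitting criteria can do poorly. \citet{pepe} show this for logistic regression and the AUC, and \citet{bendavid} give lower bounds for convex losses in classification. One can instead maximize concordance directly \citep{han}, but the usual theory for this estimator needs a unique, nondegenerate maximum \citep{sherman}. These results leave open whether some other smooth coefficient is always nearly optimal. For the second benchmark, \citet{xu} and \citet{boyd} remove the dependence on censoring by weighting the partial likelihood, and weighting is known to cost efficiency \citep{sasieni}. We are not aware of a bound on this cost that covers all censoring-free estimands.

In this paper we solve both problems in a minimax sense. First, with $d$ markers, smoothness multiplies the guaranteed proportion of misordered pairs by exactly $d$, until the guarantee breaks down at the proportion $1/(d+1)$. A finite sample version shows that, for proportions up to $1/(2d)$, an estimator can improve on the factor $d$ only by giving scores that differ between independent studies, however large these are. Second, we find the exact worst-case loss of efficiency under the Cox model when censoring may depend on the markers. We also find it for marker-independent censoring, under a condition that covers elliptical markers. In that case the uncensored Cox limit is not minimax, and we give a weight function that is. Third, we show that the two requirements are compatible.

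Several ideas are borrowed. Topological arguments have been used to limit the replicability of learning algorithms \citep{chase23,dixon,chase24}, and this is the work closest to our first result. The use of Helly-type theorems to aggregate linear classifiers into a linear classifier appears in \citet{bousquet}. One of our efficiency constants is that of the Kantorovich inequality, familiar from least squares \citep{watson}, and choosing a weight by its worst-case efficiency goes back to \citet{gastwirth}.

Section \ref{sec:prelim} gives the set-up. Section \ref{sec:free} treats the nonparametric model and Section \ref{sec:cox} the Cox model. In Section \ref{sec:al} we examine the assumption-lean coefficient, and Section \ref{sec:end} contains closing remarks. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Set-up and notation}

Let $T$ be the event time and $X\in\R^d$, $d\geq2$, the markers. Fix $0<t\leq\tau<\infty$. We write $Q$ for the law of $(T,X)$, where values of $T$ beyond $\tau$ are not distinguished. The censoring time $C$ is conditionally independent of $T$ given $X$, and $G(u\mid x)=P(C\geq u\mid X=x)$. The data are $n$ independent copies of $(\min(T,C),1\{T\leq C\},X)$, followed up to time $\tau$. The model $\cQ$ consists of all laws satisfying the next assumption, and it carries the total variation metric.

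\begin{assumption}\label{as:model}
The markers satisfy $|X|\leq1$ and have a Lebesgue density. The law of $T$ has no atoms in $[0,\tau]$, $P(T\leq t)>0$ and $P(T>\tau)>0$. No linear score $b^TX$, $b\neq0$, has c-index $C_\tau$ equal to one.
\end{assumption}

Any bounded markers can be rescaled so that $|X|\leq1$. The last condition only serves to make Cox limits finite.

\subsection{Discrimination measures}

Two independent subjects form a comparable pair on the event
\[
A=\{T_1<T_2,\ T_1\leq\tau\}\quad\text{for }C_\tau,\qquad A=\{T_1\leq t<T_2\}\quad\text{for }\AUC_t .
\]
All results hold for either choice. Let $D$ have the law of $X_1-X_2$ given $A$, and define the discordance
\[
L(b;Q)=P(b^TD\leq0),\qquad L^*(Q)=\min_{|b|=1}L(b;Q).
\]
For $b\neq0$ ties have probability zero. Thus $L(b;Q)$ equals $1-C_\tau$ or $1-\AUC_t$ for the score $b^TX$, and it is jointly continuous in $(b,Q)$. The concordance probability $K_\tau=\{1-P(T>\tau)^2\}C_\tau$ is covered by rescaling. We put
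\[
\cQ_\eta=\{Q\in\cQ:L^*(Q)<\eta\}.
\]
The proportion of comparable pairs that two scores order differently is
\[
\dis(b,b';Q)=P\bigl(1\{b^TD\leq0\}\neq1\{b'^TD\leq0\}\bigr).
\]

\subsection{The estimand $\beta(Q)$}

An estimand is a map $Q\mapsto\beta(Q)\in\R^d$, so it is censoring-free by definition. A path through $Q$ with bounded score $\xi$ is a family with $\dd Q_s/\dd Q=1+s\xi+o(s)$ uniformly as $s\downarrow0$. The estimand is pathwise differentiable at $Q$ if there is a mean-zero $\dot\beta\in L^2(Q)^d$ such that $\beta(Q_s)=\beta(Q)+sE(\dot\beta\xi)+o(s)$ along every path. We call it \emph{smooth} if it is continuous and pathwise differentiable throughout its domain.

Write $\langle f\rangle=E[f(T,X)1\{T\leq\tau\}]$. For a weight $w$ on $[0,\tau]$ that is bounded and bounded away from zero, the weighted Cox limit $\beta^w(Q)$ is the maximizer of
\begin{equation}\label{eq:pl}
\ell(b)=\bigl\langle w(T)\{b^TX-\log s_b(T)\}\bigr\rangle,\qquad s_b(u)=E\bigl[e^{b^TX}1\{T\geq u\}\bigr].
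\end{equation}
It is smooth on $\cQ$; see Appendix \ref{app:if}. The choice $w=1$ gives $\beta^1$, the limit of the Cox estimator without censoring, which is the target of \citet{xu}.

\section{Discrimination in the nonparametric model}\label{sec:free}

\subsection{The best possible guarantee}

A simple way to obtain a smooth coefficient is to average all directions that discriminate well enough. For a level $\lambda$ define
\begin{equation}\label{eq:avg}
\bar\beta_\lambda(Q)=\int_{|b|=1}b\,\{\lambda-L(b;Q)\}_+^2\,\dd b ,
\end{equation}
where $\dd b$ is surface measure. In the worst case this cannot be improved.

\begin{theorem}\label{thm:main}
Let $0<\eta\leq1/2$. Then, with the minimum taken over all smooth estimands $\beta:\cQ_\eta\to\R^d\setminus\{0\}$,
\[
\min_\beta\ \sup_{Q\in\cQ_\eta}L\{\beta(Q);Q\}=
\begin{cases}d\eta,&\eta\leq1/(d+1),\\ 1,&\eta>1/(d+1).\end{cases}
\]
In the first case the minimum is attained by $\bar\beta_\eta$, whose discordance is strictly below $d\eta$ at every $Q\in\cQ_\eta$. In the second case there are, for every $\beta$, laws along which $L^*(Q)\to0$ and $L\{\beta(Q);Q\}\to1$. The lower bounds remain valid if $\beta$ is only continuous or only pathwise differentiable.
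\end{theorem}

Suppose, for example, that five markers admit a linear score with c-index above $0.95$. Then a smooth coefficient can guarantee a c-index of $0.75$, and no more. Discrimination better than chance can be guaranteed on $\cQ_\eta$ if and only if $\eta\leq1/(2d)$. Allowing $\beta$ to vanish does not change this last statement, since a constant score does no better than chance.

\subsection{Estimators without a smooth target}

One might give up smoothness and use an estimator that aims directly at the best linear score. The next result holds for every estimator and every sample size.

\begin{theorem}\label{thm:finite}
Let $0<\eta\leq1/(2d)$, and fix $n$ and the censoring mechanism. Let $\hat\beta$ be any estimator with values in $\R^d\setminus\{0\}$, and let $\hat\beta'$ be the same estimator computed from an independent study. Then
\[
\sup_{Q\in\cQ_\eta}\Bigl\{E\,L(\hat\beta;Q)+\frac d2\,E\dis(\hat\beta,\hat\beta';Q)\Bigr\}\geq d\eta .
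\]
\end{theorem}

Hence an estimator with expected discordance at most $c\eta$ on $\cQ_\eta$ has worst-case expected disagreement at least $2(1-c/d)\eta$. Since $\dis(b,b')\leq L(b)+L(b')$, the expected disagreement is at most $2c\eta$. So for $c$ near one and $d$ large, there are laws at which the two studies misorder almost disjoint sets of pairs.

\subsection{Safeguarding a given coefficient}

The estimand $\bar\beta_\eta$ depends on $\eta$ and need not reduce to the Cox coefficient under the Cox model. We now address both points. Let $\beta_0$ be any smooth estimand on $\cQ$ and fix $\delta,\rho>0$. Let $\phi$ be an infinitely differentiable nondecreasing function that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $D_1,\dots,D_m$ independent copies of $D$, put
\[
\lambda(Q)=\delta+E\min_{|b|=1}\frac1m\sum_{i=1}^m1\{b^TD_i\leq0\},\qquad
\tilde L(Q)=E\,\phi\{1-\beta_0(Q)^TD/\rho\},
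\]
and define
\begin{equation}\label{eq:safe}
\beta^\dagger=\chi\,\beta_0+(1-\chi)\,\bar\beta_{\lambda},\qquad
\chi=\phi\{(\lambda+2\delta-\tilde L)/\delta\}.
\end{equation}

\begin{theorem}\label{thm:safe}
There is an $m$, depending only on $d$ and $\delta$, such that $\beta^\dagger$ is smooth on $\cQ$ and has the following properties.
\begin{itemize}
\item[(a)] If $\beta^\dagger(Q)\neq0$, then $L\{\beta^\dagger(Q);Q\}\leq d\{L^*(Q)+3\delta\}$. Moreover, $\beta^\dagger(Q)\neq0$ whenever $L^*(Q)+3\delta\leq1/(d+1)$.
\item[(b)] If $P\{\beta_0(Q)^TD\leq\rho\}\leq L^*(Q)+\delta$, then $\beta^\dagger=\beta_0$ on a neighbourhood of $Q$.
\end{itemize}
\end{theorem}

\section{Large sample discrimination under the Cox model}\label{sec:cox}

Now fix $Q_0\in\cQ$ with cumulative hazard $\Lambda(u\mid x)=\Lambda_0(u)e^{\theta^Tx}$, $\theta\neq0$. Of two subjects, the one with the larger value of $\theta^Tx$ is the more likely to be the first member of a comparable pair. Hence $L(\theta;Q_0)=L^*(Q_0)$. We call an estimand \emph{compatible} if it is pathwise differentiable at $Q_0$ and equals the Cox coefficient at all Cox laws near $Q_0$. For such estimands, discrimination is lost only through sampling error.

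\begin{assumption}\label{as:quad}
$L(\theta+z;Q_0)=L^*(Q_0)+\frac12z^TBz+o(|z|^2)$ for a symmetric matrix $B\neq0$.
\end{assumption}

This is the usual type of expansion for rank criteria \citep{sherman}. The matrix $B$ is positive semidefinite, and $B\theta=0$ because $L$ is scale invariant. If $n^{1/2}(\hat\beta-\theta)$ is asymptotically $N(0,\Sigma)$, then $n\{L(\hat\beta;Q_0)-L^*(Q_0)\}$ has a limit law with mean $\frac12\tr(B\Sigma)$.

For the partial likelihood estimator $\Sigma=\cI(G)^{-1}$ \citep{andersen}, where, writing $G$ for $G(T\mid X)$,
\[
\cI(G)=\bigl\langle G\,\{X-e_G(T)\}^{\otimes2}\bigr\rangle,\qquad e_G(T)=E(GX\mid T)/E(G\mid T).
\]
Let $\Sigma_\beta(G)$ be the nonparametric efficiency bound for $\beta$ at $Q_0$ based on the censored data. By the convolution theorem \citep[Theorem 25.20]{vaart}, the limit law of a regular estimator of $\beta$ is $N\{0,\Sigma_\beta(G)\}$ convolved with a further distribution. Therefore
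\[
R(\beta,G)=\frac{\tr\{B\,\Sigma_\beta(G)\}}{\tr\{B\,\cI(G)^{-1}\}}
\]
is the asymptotic factor by which the sample size must grow for an efficiently estimated censoring-free score to discriminate as well as the Cox score.

For $0<\varepsilon<1$, let $\cG_\varepsilon$ contain all censoring mechanisms with $G(\tau\mid x)\geq\varepsilon$ for all $x$, and let $\cG^0_\varepsilon$ contain those among them that do not depend on $x$. Define
\[
\kappa(\varepsilon)=\frac{(1+\varepsilon)^2}{4\varepsilon},\qquad
\kappa_0(\varepsilon)=\frac{(1-\varepsilon)^2}{\varepsilon\log^2\varepsilon}.
\]
These are the squared ratios of the arithmetic mean and of the logarithmic mean of $\varepsilon$ and $1$ to their geometric mean. The next condition is used only in part (c) below. It holds for elliptically distributed markers.

\begin{assumption}\label{as:ell}
Some invertible affine transformation of $X$ has the form $(Y,W)$ with $Y=\theta^TX$, $E(W\mid Y)=0$ and $E(WW^T\mid Y)=\sigma^2(Y)I_{d-1}$.
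\end{assumption}

\begin{theorem}\label{thm:cox}
Let $Q_0$ be as above and suppose that Assumption \ref{as:quad} holds. Minima are over all compatible estimands.
\begin{itemize}
\item[(a)] We have $\min_\beta\sup_{G\in\cG_\varepsilon}R(\beta,G)=\kappa(\varepsilon)$. The minimum is attained by $\beta^1$.
\item[(b)] For every compatible $\beta$ there are $G\in\cG^0_\varepsilon$ and $c\neq0$ such that
\[
c^T\Sigma_\beta(G)c\geq\kappa_0(\varepsilon)\,c^T\cI(G)^{-1}c .
\]
\item[(c)] Under Assumption \ref{as:ell}, $\min_\beta\sup_{G\in\cG^0_\varepsilon}R(\beta,G)=\kappa_0(\varepsilon)$. The minimum is attained by $\beta^w$ with
\begin{equation}\label{eq:w}
w(u)=\frac1{\varepsilon+(1-\varepsilon)F(u)},\qquad
F(u)=\frac{E_{Q_0}[\sigma^2(Y)1\{T\leq u\}]}{E_{Q_0}[\sigma^2(Y)1\{T\leq\tau\}]} .
\end{equation}
In contrast, $\sup_{G\in\cG^0_\varepsilon}R(\beta^1,G)=\kappa(\varepsilon)$.
\end{itemize}
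\end{theorem}

Table \ref{tab} gives some values. The function $\varepsilon w$ decreases from $1$ to $\varepsilon$, so the optimal estimand in (c) is the Cox limit under a fixed reference censoring distribution. If $\sigma^2$ is constant, then $F(u)$ is simply $P(T\leq u\mid T\leq\tau)$.

\begin{table}[h!]
\centering
\caption{Minimax sample size inflation in Theorem \ref{thm:cox}.}\label{tab}
\begin{tabular}{lcccc}
\hline
$\varepsilon$&0.5&0.2&0.1&0.05\\ \hline
Marker-dependent censoring, $\kappa(\varepsilon)$&1.13&1.80&3.03&5.51\\
Marker-independent censoring, $\kappa_0(\varepsilon)$&1.04&1.24&1.53&2.01\\ \hline
\end{tabular}
\end{table}

The two kinds of optimality can be combined. Take $\beta_0$ in \eqref{eq:safe} to be the optimal estimand of (a) or (c). Since $P(\theta^TD\leq\rho)\to L^*(Q_0)$ as $\rho\downarrow0$, Theorem \ref{thm:safe}(b) applies at $Q_0$ for small $\rho$. Then $\beta^\dagger$ is still minimax at $Q_0$, and it has the guarantee of Theorem \ref{thm:safe}(a) on all of $\cQ$.

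\section{The assumption-lean coefficient}\label{sec:al}

With the complementary log-log link, the coefficient used by \citet{breum} is
\[
\beta^{AL}_t=\operatorname{var}(X)^{-1}\operatorname{cov}\{\log\Lambda(t\mid X),X\}.
\]

\begin{proposition}\label{prop:al}
(a) There are laws in $\cQ$, with $X$ uniform on the unit ball and $T$ exponential given $X$, along which $L^*\to0$ and $L(\beta^{AL}_t)\to1$.
(b) Even without censoring, the smallest eigenvalue of $\cI(1)\Sigma_{\beta^{AL}_t}(1)$ is unbounded over the Cox laws in $\cQ$.
\end{proposition}

The eigenvalue in (b) is a lower bound for $R(\beta^{AL}_t,1)$, whatever $B$ is. Part (b) follows from the variance of the influence function,
\begin{equation}\label{eq:alvar}
\Sigma_{\beta^{AL}_t}(1)=\operatorname{var}(X)^{-1}E\Bigl[(X-EX)^{\otimes2}\,\frac{e^{\Lambda(t\mid X)}-1}{\Lambda(t\mid X)^2}\Bigr]\operatorname{var}(X)^{-1},
\end{equation}
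which grows exponentially with the cumulative hazard of the subjects at highest risk.

\section{Concluding remarks}\label{sec:end}

The choice of coefficient matters for discrimination. A smooth coefficient may lose a factor $d$ relative to the best linear score, and the assumption-lean coefficient may reverse the ordering altogether. A comparison of two such scores, as in the brain tumor analysis of \citet{breum}, is therefore a statement about the scores. Carrying it over to the underlying marker sets needs further assumptions.

The results have some limitations. The least favourable laws in Section \ref{sec:free} have markers that vary over many scales, and smaller factors may be possible in restricted models. Without Assumption \ref{as:ell} we have not found the exact minimax value of $R$ under marker-independent censoring. Finally, our attainment results concern estimands and their efficiency bounds. We have not studied estimators of \eqref{eq:safe}, which involves an integral over the sphere and will be hard to compute when $d$ is large.

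\appendix
\section{Appendix}

\subsection{Upper bound in Theorem \ref{thm:main} and proof of Theorem \ref{thm:safe}}

\begin{lemma}\label{lem:cone}
Fix $Q$ and $\lambda$. Let $b$ be a linear combination, with positive coefficients, of one or more vectors $b_i$ with $L(b_i)<\lambda$. If $b\neq0$, then $L(b)<d\lambda$. If $\lambda\leq1/(d+1)$, then $b\neq0$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $b$ is a positive combination of at most $d$ of the $b_i$ if $b\neq0$, and of at most $d+1$ of them if $b=0$. If $b^TD\leq0$, then $b_i^TD\leq0$ for one of these vectors. So $L(b)<d\lambda$ in the first case, and $1=L(0)<(d+1)\lambda$ in the second.
\end{proof}

If $\lambda>L^*(Q)$, the weight in \eqref{eq:avg} is positive on a nonempty open subset of the sphere. The mean of a distribution carried by a convex subset of $\R^d$ belongs to that set. Hence $\bar\beta_\lambda(Q)$ is a positive multiple of a point in the convex hull of $\{b:|b|=1,\ L(b)<\lambda\}$, and Lemma \ref{lem:cone} applies. For $\eta\leq1/(d+1)$ this shows that $\bar\beta_\eta\neq0$ and $L(\bar\beta_\eta)<d\eta$ on $\cQ_\eta$.

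We next check smoothness. Each of $L(b;Q)$, $\lambda(Q)-\delta$ and $E\phi(1-b^TD/\rho)$ is the integral of a function with values in $[0,1]$ against a finite power of $Q$, divided by a power of $P(A)>0$. These functionals are therefore continuous in $Q$ and differentiable along paths, uniformly in $b$, with influence functions bounded uniformly in $b$. The function $x\mapsto x_+^2$ has a Lipschitz derivative, and $\phi(1-b^TD/\rho)$ has bounded first and second derivatives in $b$. Dominated convergence and the chain rule show that $\bar\beta_\eta$ and $\beta^\dagger$ are smooth.

By the inequality of \citet{vc}, the expected largest deviation between empirical and true probabilities of half-spaces tends to zero as $m\to\infty$, uniformly over all laws. Choose $m$ so that it is less than $\delta$. Since an expected minimum is at most the minimum of the expectations,
\[
L^*(Q)<\lambda(Q)\leq L^*(Q)+\delta .
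\]
We also have $L(\beta_0)\leq\tilde L\leq P(\beta_0^TD\leq\rho)$. If $\chi>0$, then $L(\beta_0)<\lambda+2\delta$. So Lemma \ref{lem:cone} applies to $\beta^\dagger$ at the level $L^*+3\delta$, which proves (a). Under the condition in (b), $\tilde L<\lambda+\delta$ at $Q$. By continuity this holds near $Q$, and there $\chi=1$. \qed

\subsection{A least favourable family}

Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex centred at the origin. Then $v_i^Tv_j=-1/d$ for $i\neq j$, and $\sum_jc_jv_j=0$ if and only if all $c_j$ are equal. The simplex has inradius $1/d$, so $\min_jb^Tv_j\leq-1/d$ for every unit vector $b$.

Let $V_j$ be uniform on the ball with centre $v_j$ and radius $1/(2d^2)$, and put $\pi_j(b)=P(b^TV_j\leq0)$. For $b\neq0$,
\begin{equation}\label{eq:pi}
\pi_j(b)=1\ \text{ if }b^Tv_j\leq-|b|/d^2,\qquad \pi_j(b)=0\ \text{ if }b^Tv_j\geq|b|/d^2 .
\end{equation}
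Let $\Delta$ be the set of probability vectors $p=(p_0,\dots,p_d)$, and let $\partial\Delta$ consist of those with a zero entry.

\begin{lemma}\label{lem:family}
For every $\delta>0$ there are laws $Q_p\in\cQ$, $p\in\Delta$, affine in $p$, such that $\dd Q_{p'}/\dd Q_p=1+O(|p'-p|)$ uniformly and, for all nonzero $b$ and $b'$,
\[
\Bigl|L(b;Q_p)-\sum_jp_j\pi_j(b)\Bigr|\leq\delta,\qquad
\dis(b,b';Q_p)\geq\sum_jp_j|\pi_j(b)-\pi_j(b')|-2\delta .
\]
In particular $L^*(Q_p)\leq\min_jp_j+\delta$.
\end{lemma}

\begin{proof}
Let $k$ be large. Draw $J$ from $p$ with probability $1-1/k$, and uniformly otherwise, and let $V$ have the law of $V_J$. Let $T$ be standard exponential and independent of $V$, and put $X=\frac12e^{-kT}V$. Assumption \ref{as:model} holds. For its last condition, note that $b^TV$ is nondegenerate, so pairs with close event times are misordered with positive probability. The claim on likelihood ratios holds because every mixture weight is at least $1/\{k(d+1)\}$.

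Let $|b|=1$ and consider two subjects with $T_1<T_2$. The sign of $b^T(X_1-X_2)$ can differ from that of $b^TV^{(1)}$ only if $|b^TV^{(1)}|\leq2e^{-k(T_2-T_1)}$. The variable $b^TV^{(1)}$ is independent of the event times, and its density is bounded by a constant depending only on $d$. Given $A$, the probability that the signs differ is thus at most a constant times $E\{e^{-k(T_2-T_1)}\mid A\}$. This bound does not involve $b$ or $p$ and tends to zero as $k\to\infty$. Choose $k$ so that the bound plus $1/k$ is at most $\delta$. Both inequalities follow. For the last claim take $b=-v_j$ and use \eqref{eq:pi}.
\end{proof}

For $0<\delta\leq1/(d+1)$ and $q\in\partial\Delta$, define
\[
c_j(q)=\min(q_j/\delta,1),\qquad g(q)=-\sum_jc_j(q)v_j .
\]
Some $c_j(q)$ is $0$ and some is $1$, so $0<|g(q)|\leq d$. If $q_j\geq\delta$, then
\[
g(q)^Tv_j=-1+\frac1d\sum_{i\neq j}c_i(q)\leq-\frac1d .
\]
Using \eqref{eq:pi}, we record that
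\begin{equation}\label{eq:g}
\pi_j\{g(q)\}=1\ \text{ whenever }q_j\geq\delta,\qquad\sum_{j:\,q_j\geq\delta}q_j\geq1-d\delta .
\end{equation}

\begin{lemma}\label{lem:top}
Let $f:\partial\Delta\to\R^d\setminus\{0\}$ be continuous. If $f$ is homotopic to a constant in $\R^d\setminus\{0\}$, then $f(q)$ is a positive multiple of $g(q)$ for some $q$. This is the case, in particular, if no value of $f$ is a positive multiple of $v_0$.
\end{lemma}

\begin{proof}
Suppose there is no such $q$. Then the segment from $f(q)$ to $-g(q)$ avoids the origin. So does the segment from $-g(q)$ to $v(q)=\sum_jq_jv_j$, because along it one coefficient is zero and another is positive. Hence $f$ is homotopic to $v$. But $v$ maps $\partial\Delta$ homeomorphically onto the boundary of a simplex with the origin in its interior. By Brouwer's theorem that a sphere is not contractible, $v$ is not homotopic to a constant in $\R^d\setminus\{0\}$, a contradiction. For the last claim, the complement of the ray $\{sv_0:s\geq0\}$ is star-shaped about $-v_0$.
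\end{proof}

For $0\leq s\leq1/(d+1)$ and $q\in\partial\Delta$, let $p(s,q)\in\Delta$ have entries $s+\{1-(d+1)s\}q_j$. Its smallest entry is $s$.

\subsection{Lower bound in Theorem \ref{thm:main}}

Choose $0<\alpha<\eta$ with $\alpha\leq1/(d+1)$, and a small $\delta<\eta-\alpha$. By Lemma \ref{lem:family}, $Q_{p(s,q)}\in\cQ_\eta$ for $0\leq s\leq\alpha$.

The map $p\mapsto\beta(Q_p)$ is continuous at these points under either hypothesis on $\beta$. To see this under pathwise differentiability, take any sequence tending to $p$ and pass to a subsequence with $|p^{(i)}-p|\leq i^{-2}$. Placing $Q_{p^{(i)}}$ at path parameter $1/i$ and interpolating linearly gives a path with score zero. Hence $\beta(Q_{p^{(i)}})\to\beta(Q_p)$.

Thus $f_s(q)=\beta(Q_{p(s,q)})$, $0\leq s\leq\alpha$, is a homotopy in $\R^d\setminus\{0\}$. Suppose first that $f_\alpha$ is homotopic to a constant. Then so is $f_0$. Lemmas \ref{lem:family} and \ref{lem:top} and \eqref{eq:g} give $q\in\partial\Delta$ with
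\begin{equation}\label{eq:rev}
L^*(Q_q)\leq\delta,\qquad L\{\beta(Q_q);Q_q\}\geq1-(d+1)\delta .
\end{equation}
If $\eta>1/(d+1)$ we can take $\alpha=1/(d+1)$. Then $f_\alpha$ is constant, and \eqref{eq:rev} proves the second case of the theorem.

If $f_\alpha$ is not homotopic to a constant, it takes a value that is a positive multiple of $v_0$, as in the proof of Lemma \ref{lem:top}. Since $\pi_j(v_0)=1$ for $j=1,\dots,d$, the discordance at the corresponding law is at least $d\alpha-\delta$. In either situation the supremum in the theorem is at least $\min\{d\alpha-\delta,\,1-(d+1)\delta\}$. For $\eta\leq1/(d+1)$, let $\delta\downarrow0$ and then $\alpha\uparrow\eta$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

Take $0<\alpha<\eta$ and a small $\delta<\eta-\alpha$. By \eqref{eq:pi}, every $b\neq0$ has an index $j$ with $\pi_j(b)=1$; let $J(b)$ be the smallest. For $q\in\partial\Delta$, sample from $Q_p$ with $p=p(\alpha,q)$, and put
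\[
y_j(q)=P\{J(\hat\beta)=j\},\qquad\bar\pi_j=E\pi_j(\hat\beta).
\]
The law of one observation is affine in $q$, so $y_j$ is continuous. By symmetry and independence,
\[
\tfrac12E|\pi_j(\hat\beta)-\pi_j(\hat\beta')|=E\{\pi_j(\hat\beta)-\pi_j(\hat\beta')\}_+\geq y_j(1-\bar\pi_j).
\]
Lemma \ref{lem:family} now gives
\begin{equation}\label{eq:trade}
EL(\hat\beta)+\frac d2E\dis(\hat\beta,\hat\beta')+(d+1)\delta
\geq\sum_jp_j\{\bar\pi_j+d\,y_j(1-\bar\pi_j)\}
\geq\sum_jp_j\min(1,d\,y_j).
\end{equation}
If $\max_jy_j(q)\leq1/d$ for some $q$, the right side is at least $d\alpha$ there.

Otherwise $\max_jy_j(q)>1/d$ for all $q$. Put $f(q)=-\sum_jy_j(q)v_j$. An equality $f(q)=sv_0$ with $s\geq0$ would give $y_0+s=y_1=\dots=y_d$, and hence $\max_jy_j\leq1/d$. So Lemma \ref{lem:top} applies. At the point $q$ it provides, $y_j=a+a'c_j(q)$ for all $j$, with $a'>0$. Every index with $q_j\geq\delta$ therefore maximizes $y_j$, and has $y_j>1/d$. By \eqref{eq:g} and $\alpha<1/(2d)$, the right side of \eqref{eq:trade} is at least
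\[
\alpha+\{1-(d+1)\alpha\}(1-d\delta)\geq1-d\alpha-d\delta\geq d\alpha-d\delta .
\]
Let $\delta\downarrow0$ and then $\alpha\uparrow\eta$. \qed

\subsection{Influence functions}\label{app:if}

Let $M^F$ and $M$ be the event martingales given $X$ without and with censoring, and put $Z=X-E(X\mid T)$. Every mean-zero $f\in L^2(Q_0)$ can be written as
\[
f=E(f\mid X)+\int_0^\tau h\,\dd M^F,\qquad h(u,X)=f(u,X)-E(f\mid T>u,X),
\]
and the covariance of two such integrals is $\langle hh'\rangle$ \citep{efron}. Apply this to the influence function of a compatible estimand, so that $h$ takes values in $\R^d$.

Perturbing the law of $X$ leaves the Cox coefficient unchanged, so the first term vanishes. Multiplying the hazard by $e^{sa(u,x)}$, with $a$ bounded, gives a path with score $\int a\,\dd M^F$, along which $\beta$ has derivative $\langle ha\rangle$. The choices $a=a(u)$ and $a=c^Tx$ stay in the Cox model, and give the derivatives $0$ and $c$. Hence
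\begin{equation}\label{eq:con}
\langle hZ^T\rangle=I_d .
\end{equation}
With censoring, the same path has score $\int a\,\dd M$, whose covariance with $\int(h/G)\,\dd M$ is again $\langle ha\rangle$. The coordinates of the latter integral lie in the closure of these scores, and they are orthogonal to the scores for the marker and censoring distributions. It is therefore the efficient influence function, and
\begin{equation}\label{eq:Sigma}
\Sigma_\beta(G)=\langle hh^T/G\rangle .
\end{equation}

We next verify the claims about $\beta^w$. For $Q\in\cQ$ the function \eqref{eq:pl} has a negative definite Hessian, because $X$ has a density in every risk set. Let $m_b(u)$ be the essential supremum of $b^TX$ on $\{T\geq u\}$. As $r\to\infty$,
\[
\ell(rb)/r\to\bigl\langle w(T)\{b^TX-m_b(T)\}\bigr\rangle .
\]
The integrand is almost surely nonpositive, and for $b\neq0$ the limit is negative since $C_\tau<1$. So the maximizer exists and is unique. The markers are bounded and $s_b(u)\geq e^{-|b|}P(T>\tau)$. Hence $\ell$ and its derivatives in $b$ are continuous in $Q$ and pathwise differentiable, locally uniformly in $b$. Concavity gives continuity of $\beta^w$, and a Taylor expansion of $\nabla\ell=0$ gives pathwise differentiability.

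At a Cox law, the risk-set mean of $X$ weighted by $e^{\theta^TX}$ is $E(X\mid T=u)$. Thus $\nabla\ell(\theta)=0$, so $\beta^w$ is compatible, and $\nabla^2\ell(\theta)=-\langle wZZ^T\rangle$. Along the hazard path above, $\nabla\ell(\theta)=s\langle wZa\rangle+o(s)$. So $\beta^w$ has
\begin{equation}\label{eq:hw}
h=\langle wZZ^T\rangle^{-1}w(T)Z .
\end{equation}

\subsection{Proof of Theorem \ref{thm:cox}}

\subsubsection*{Part (a)}

Write $\cI=\cI(1)=\langle ZZ^T\rangle$. By \eqref{eq:con},
\[
\Sigma_\beta(1)-\cI^{-1}=\bigl\langle(h-\cI^{-1}Z)^{\otimes2}\bigr\rangle\succeq0 .
\]
For $0<u\leq\tau$, let $G^{(k)}(u\mid x)$ equal $1$ if $\lfloor kx_1\rfloor$ is even and $\varepsilon$ otherwise. This mechanism belongs to $\cG_\varepsilon$. The law of $X$, and its law given $T$, have densities. The Riemann--Lebesgue lemma for periodic functions and dominated convergence give, as $k\to\infty$,
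\[
\Sigma_\beta(G^{(k)})\to\frac{1+\varepsilon}{2\varepsilon}\,\Sigma_\beta(1),\qquad
e_{G^{(k)}}(T)\to E(X\mid T),\qquad
\cI(G^{(k)})\to\frac{1+\varepsilon}2\,\cI .
\]
So $\sup_GR(\beta,G)\geq\kappa(\varepsilon)$.

Conversely, $\varepsilon\leq G\leq1$ implies $\varepsilon/G\leq1+\varepsilon-G$. Also $\cI(G)\preceq\langle GZZ^T\rangle$, because $e_G$ is the weighted mean. Thus
\[
\varepsilon\langle ZZ^T/G\rangle\preceq(1+\varepsilon)\cI-\cI(G)\preceq\frac{(1+\varepsilon)^2}4\,\cI\,\cI(G)^{-1}\cI .
\]
The last step is $N\,\cI(G)^{-1}N\succeq0$ with $N=\frac12(1+\varepsilon)\cI-\cI(G)$. By \eqref{eq:Sigma} and \eqref{eq:hw}, $\Sigma_{\beta^1}(G)\preceq\kappa(\varepsilon)\cI(G)^{-1}$.

\subsubsection*{Part (b)}

For $0\leq s\leq\tau$, let $G_s(u)$ be $1$ for $u\leq s$ and $\varepsilon$ for $u>s$. Put $\cI_s=\cI(G_s)=\langle G_sZZ^T\rangle$ and $\Sigma_s=\Sigma_\beta(G_s)$. These are continuous monotone matrix functions with
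\[
\dd\cI_s=(1-\varepsilon)E(ZZ^T;T\in\dd s),\qquad
\dd\Sigma_s=-\frac{1-\varepsilon}\varepsilon E(hh^T;T\in\dd s).
\]
Moreover $\cI_0=\varepsilon\cI_\tau$ and $\Sigma_0=\Sigma_\tau/\varepsilon$. Let $r$ be the maximum over $s$ of the largest eigenvalue of $\cI_s\Sigma_s$, so that $\Sigma_s\preceq r\cI_s^{-1}$ for all $s$. We must show that $r\geq\kappa_0(\varepsilon)$.

Write $\cI_T$ for $\cI_s$ evaluated at $s=T$, and put $\omega=\log(1/\varepsilon)/(1-\varepsilon)$. First,
\[
\langle Z^T\cI_T^{-1}Z\rangle=\frac1{1-\varepsilon}\int_0^\tau\tr(\cI_s^{-1}\dd\cI_s)
=\frac{\log\det\cI_\tau-\log\det\cI_0}{1-\varepsilon}=d\,\omega .
\]
Second, we integrate by parts. The boundary terms cancel because $\cI_0\Sigma_0=\cI_\tau\Sigma_\tau$, and so
\[
\langle h^T\cI_Th\rangle=-\frac\varepsilon{1-\varepsilon}\int_0^\tau\tr(\cI_s\,\dd\Sigma_s)
=\frac\varepsilon{1-\varepsilon}\int_0^\tau\tr(\Sigma_s\,\dd\cI_s)\leq\varepsilon r\,d\,\omega .
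\]
By \eqref{eq:con} and the Cauchy--Schwarz inequality, $d^2=\langle h^TZ\rangle^2\leq\varepsilon r\,d^2\omega^2$. Hence $r\geq1/(\varepsilon\omega^2)=\kappa_0(\varepsilon)$.

\subsubsection*{Part (c)}

The ratio $R$ is unchanged by invertible affine transformations of the markers, so we may take $X=(Y,W)$, scaled so that $\langle\sigma^2\rangle=1$. Then $\theta$ is the first unit vector, and $B\theta=0$ gives $B=\operatorname{diag}(0,B_W)$. We may scale $B$ so that $\tr B_W=1$.

Since $T$ and $W$ are independent given $Y$, we have $Z=(Y-E(Y\mid T),W)$. For $G\in\cG^0_\varepsilon$, the matrix $\cI(G)$ is block diagonal with lower block $\langle G\sigma^2\rangle I_{d-1}$. With $h_W$ the last $d-1$ coordinates of $h$, this gives
\[
R(\beta,G)=\langle h_W^TB_Wh_W/G\rangle\,\langle G\sigma^2\rangle .
\]
Put $i_s=\langle G_s\sigma^2\rangle=\varepsilon+(1-\varepsilon)F(s)$ and $r=\sup_sR(\beta,G_s)$, so that $\tr(B\Sigma_s)\leq r/i_s$. The two calculations in part (b) become
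\[
\langle W^TB_WW/i_T\rangle=\langle\sigma^2/i_T\rangle=\omega,\qquad
\langle i_T\,h_W^TB_Wh_W\rangle=\frac\varepsilon{1-\varepsilon}\int_0^\tau\tr(B\Sigma_s)\,\dd i_s\leq\varepsilon r\omega .
\]
By \eqref{eq:con}, $\langle h_W^TB_WW\rangle=1$. The Cauchy--Schwarz inequality again gives $r\geq\kappa_0(\varepsilon)$.

For the upper bound, \eqref{eq:hw} gives $h_W=wW/\langle w\sigma^2\rangle$, and therefore
\begin{equation}\label{eq:Rw}
R(\beta^w,G)=\langle w^2\sigma^2/G\rangle\,\langle G\sigma^2\rangle/\langle w\sigma^2\rangle^2 .
\end{equation}
The numerator is an integral of $\exp\{\log G(u')-\log G(u)\}$ against a positive measure, so it is convex in $\log G$. Every $G\in\cG^0_\varepsilon$ satisfies $\log G=\int\log G_s\,\nu(\dd s)$, where $\nu$ is the probability measure on $[0,\tau]$ with $\nu[0,u)=\log G(u)/\log\varepsilon$. By Jensen's inequality it suffices to consider $G=G_s$.

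For the weight \eqref{eq:w} we have $w(u)=1/i_u$, so $\langle w\sigma^2\rangle=\omega$ and
\[
\langle w^2\sigma^2/G_s\rangle=\frac1{1-\varepsilon}\Bigl(\int_\varepsilon^{i_s}\frac{\dd x}{x^2}+\frac1\varepsilon\int_{i_s}^1\frac{\dd x}{x^2}\Bigr)=\frac1{\varepsilon\,i_s}.
\]
Hence $R(\beta^w,G_s)=1/(\varepsilon\omega^2)=\kappa_0(\varepsilon)$ for every $s$. Finally, for $w=1$ and $G=G_s$ with $F(s)=1/2$, the value of \eqref{eq:Rw} is $\kappa(\varepsilon)$. By part (a) this is the supremum. \qed

\subsection{Proof of Proposition \ref{prop:al}}

(a) Let $X$ be uniform on the unit ball, and let $T$ given $X=x$ have the constant hazard
\[
\exp\bigl[kx_1-a_k1\{x_1>1-1/k\}\bigr].
\]
By symmetry $\beta^{AL}_t$ is a multiple of the first unit vector $e_1$. The indicator is positively correlated with the first marker, so we can choose $a_k$ large enough for this multiple to be negative.

Let $k\to\infty$. The probability of $\{x_1>1-1/k\}$ tends to zero. For two subjects outside this set, the one with the smaller first marker fails first with probability $1/(1+e^{k|x_1-x_1'|})$, which tends to zero almost surely. Both $P(T\leq t)$ and $P(T\leq\tau)$ tend to $1/2$, so $P(A)$ stays bounded away from zero. Hence $L(e_1)\to0$ and $L(\beta^{AL}_t)=1-L(e_1)\to1$.

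(b) At a Cox law, differentiating along the hazard paths of Appendix \ref{app:if} gives
\[
h(u,x)=\operatorname{var}(X)^{-1}(x-EX)\,\frac{e^{\Lambda(u\mid x)}}{\Lambda(t\mid x)}\,1\{u\leq t\},
\]
in agreement with Theorem 2 of \citet{breum}. Then \eqref{eq:Sigma} gives \eqref{eq:alvar}. Multiply $\Lambda_0$ by a constant tending to infinity. Since $X$ is bounded, the fraction in \eqref{eq:alvar} tends to infinity uniformly in $X$. The matrix $\cI(1)$ depends on $\Lambda_0$ only through $\Lambda_0(\tau)$ and increases with it. The claim follows. \qed

\end{document}
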